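# The Width of Performers: the Exact Exponent for Uniform Softmax Attention with Random or Stable Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many features linear attention needs to reproduce softmax attention, to fixed accuracy, on all sequences whose queries and keys have norm at most $R$ in dimension $d$. The result holds when $\ln d\ll R^2=O(d)$. It covers i.i.d. random features of any signs, and arbitrary feature maps that tolerate random relative rounding errors of size $e^{-o(R^2)}$. For both classes the optimal width is
$$\exp\big(d\,E(R^2/d)+o(R^2)\big),$$
with an explicit function $E$. This equals $e^{(8-4\sqrt2+o(1))R^2}$ when $R^2=o(d)$, and $(4eR^2/d)^{d/2}e^{o(d)}$ when $R^2\ge d/2$.

The width is attained by *Sketched Cap Random Features* (SCARF), which group the positive features of Performers by spherical caps and compress each group with a signed sketch. The lower bound turns an attention mechanism into a randomized quantizer of the sphere and applies spherical rearrangement. For unrestricted signed features in exact arithmetic we prove a weaker lower bound, and the exact exponent remains open.

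## 1 Introduction and related work

Linear attention replaces the softmax kernel by an inner product of $m$-dimensional feature vectors (Katharopoulos et al., 2020). The width $m$ sets the size of the recurrent state. Choromanski et al. (2021) introduced Performers so that this replacement would come with a guarantee, independent of the sequence length and of any structure in the attention matrix.

Their analysis has two separate parts. Trigonometric features (Rahimi & Recht, 2007) converge uniformly, but in additive error. To survive attention normalization, that bound needs $\widetilde O(de^{4R^2})$ features. The positive features of FAVOR+ estimate small kernel values well, but they are analyzed one query–key pair at a time. This leaves open which features give a uniform guarantee for normalized attention, and how many are necessary.

Later work reduced the variance through hybrid estimators (Choromanski et al., 2022), larger exponential families (Likhosherstov et al., 2022; 2023) and simplex couplings (Reid et al., 2023). Among lower bounds, the closest is that of Otsuka et al. (2026). They show that the minimax *additive* mean squared error of one unbiased feature is $\Theta(e^{2R^2})$. Opazo (2026) proves exponential feature-rank bounds for a Boolean comparison task, and Sui et al. (2026) obtain sharp rank laws at fixed intrinsic dimension. Coresets and streaming algorithms (Liberty et al., 2026; Chen et al., 2026) adapt their summary to the sequence, so they solve a different problem. To our knowledge, none of these results determines the width needed for uniform accuracy in growing dimension.

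We give matching upper and lower bounds for random and for numerically stable features, throughout the range $\ln d\ll R^2=O(d)$. Consider the standard Transformer scale $R^2=\sqrt d$:

- FAVOR+ needs at least $\exp((2-o(1))d^{3/4})$ features for uniform accuracy.
- The trigonometric guarantee uses $\exp((4+o(1))\sqrt d)$ features.
- The optimum in our two classes is $\exp((8-4\sqrt2+o(1))\sqrt d)$, where $8-4\sqrt2\approx2.343$.

Several ingredients are borrowed. The exponential identity is Lemma 1 of Choromanski et al. (2021). Spherical caps serve as filters in Becker et al. (2016). Charikar & Siminelakis (2019) split a kernel into components for different ranges of inner products. The rearrangement inequality is due to Baernstein & Taylor (1976).

## 2 SCARF mechanism & sketched positive features

### 2.1 Preliminaries: uniform accuracy

We absorb the factor $d^{-1/2}$ into queries and keys, which lie in the ball of radius $R$ in $\mathbb R^d$. Put $\beta=R^2$ and $\kappa=\beta/d$. **Throughout, $\varepsilon\in(0,1/4]$ and $\kappa_0<\infty$ are fixed, and**
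$$d\to\infty,\qquad \beta/\ln d\to\infty,\qquad \kappa\le\kappa_0. \tag{1}$$
Constants may depend on $\varepsilon$ and $\kappa_0$. We write $A\lesssim B$ for $A\le e^{o(\beta)}B$, uniformly in all other variables. This notation absorbs powers of $d$ and factors $e^{O(R)}$.

A *feature map of width $m$* is a pair of Borel maps $\phi,\psi$ from the ball to $\mathbb R^m$. Set
$$F_i(x,y)=\phi_i(x)\psi_i(y),\qquad F=\sum_{i=1}^mF_i .$$
An *input* consists of a query $x$, keys $y_1,\dots,y_L$ and values $v_1,\dots,v_L\in[-1,1]$, for any $L$. The map *succeeds* on it if the first denominator below is nonzero and
$$\left|\frac{\sum_lF(x,y_l)v_l}{\sum_lF(x,y_l)}-\frac{\sum_le^{x\cdot y_l}v_l}{\sum_le^{x\cdot y_l}}\right|\le\varepsilon .$$
The map is *accurate* if it succeeds on every input. This covers both bidirectional and causal attention.

For unit vectors $x,y$, define the normalized kernel
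$$k(x,y)=e^{-\beta(1-x\cdot y)}.$$
When tokens have norm exactly $R$, we identify them with unit vectors.

### 2.2 Random features and stable features

We study two classes.

- **Random features.** The pairs $(\phi_i,\psi_i)$ are i.i.d. from any distribution, and the resulting map is accurate with probability at least $0.99$. Bias, signs and $\phi\ne\psi$ are allowed.
- **$\delta$-stable features**, for $0<\delta\le1$. The map is arbitrary: it may be learned, deterministic or obtained from any coupling. Each $\phi_i$ is multiplied by $1+\delta s_i$, with independent uniform signs $s_i$. On each fixed input, the perturbed map must succeed with probability at least $0.99$.

The second class models random rounding to about $\log_2(1/\delta)$ significant bits.

### 2.3 Two ways to lose uniform accuracy

Take $x,y$ on the sphere. Give the query $x$ one key $x$ of value $1$, and $T=\lceil1/k(x,y)\rceil$ copies of the key $y$ of value $0$. The exact output lies in $[1/3,1/2]$, so a successful map outputs a number in $[1/12,3/4]$. Hence $F(x,x)\ne0$ and $TF(x,y)/F(x,x)\in[1/3,11]$, which gives
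$$\frac{k(x,y)}6\le\frac{F(x,y)}{F(x,x)}\le11\,k(x,y). \tag{2}$$

FAVOR+ with frequencies $\omega_i$ is exact at $y=-x$. Point $x$ along $\omega_1$. Then $F(x,x)\ge m^{-1}e^{2R\|\omega_1\|-\beta}$, and (2) forces $m\ge\frac16e^{2R\|\omega_1\|-2\beta}$ under any coupling. Since $\|\omega_1\|=(1+o(1))\sqrt d$ with high probability, this is the bound quoted in Section 1.

In that example a single feature is too large. Accuracy can also fail because many small features fluctuate too much. For features supported on caps $\{x:z\cdot x\ge\sqrt\rho\}$, the two failures are governed by the exponents
$$S(\rho)=2\kappa(1-\rho)-\tfrac12\ln(1-\rho),$$
$$V(\rho)=\max_{2\rho-1<t\le1}\Big\{2\kappa(1-t)+\tfrac12\ln\Big(1-\frac{2\rho}{1+t}\Big)\Big\}-\ln(1-\rho).$$
The optimal width is determined by
$$E(\kappa)=\min_{0<\rho<1}\max\{S(\rho),V(\rho)\}. \tag{3}$$
We write $\rho_*$ for the minimizer specified in Lemma 1.

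### 2.4 Sketched Cap Random Features

Put $n=d+2$. Map queries and keys to $\mathbb S^{n-1}$ by
$$x\mapsto R^{-1}\big(x,\sqrt{\beta-\|x\|^2},0\big),\qquad y\mapsto R^{-1}\big(y,0,\sqrt{\beta-\|y\|^2}\big).$$
The softmax kernel becomes $e^\beta k$, and the constant factor cancels in attention.

**Levels.** Choose $\tau$ with $14/\tau^2=\varepsilon/9$, and let $\Delta=\tau/\sqrt n$. For integers $j$, define
$$w_j(a)=\cos\Big(\frac{\pi(a-j\Delta)}{2\Delta}\Big)\,\mathbf 1\{|a-j\Delta|\le\Delta\}.$$
Then $\sum_jw_j^2=1$. Only $J=O(\sqrt d)$ of these windows are nonzero somewhere on $[-1,1]$.

**Caps.** Let $c=\sqrt{\rho_*}+3\Delta$.

- A level is *low* if $j\Delta\le c+\Delta$. For it, set $\gamma_j=1$ and $\chi_j\equiv1$.
- Otherwise it is *high*. For it, set $\gamma_j=c/(j\Delta)$. Let $\chi_j(a)$ be $1$ when $|a-c|\le2\Delta$, be $0$ when $|a-c|\ge3\Delta$, and be linear in between.

**One feature.** Draw a uniform level $j$ and a uniform $z\in\mathbb S^{n-1}$. Let $u$ be uniform among unit vectors with $u\cdot z=\gamma_j$. Let $r$ be the length of an independent standard Gaussian vector in $\mathbb R^n$. Define
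$$f_x(u,r)=\chi_j(z\cdot x)\,w_j(u\cdot x)\,e^{Rr\,u\cdot x-\beta},\qquad K_{j,z}(x,y)=\mathbb E_{u,r}[f_xf_y].$$
The feature $\xi$ is a centered Gaussian process with covariance $K_{j,z}$.

Marginally, $ru$ is a standard Gaussian frequency. Thus $\xi$ is a Gaussian sketch of the windowed FAVOR+ features that share the coarse direction $z$. SCARF takes $m$ independent copies and sets $\phi_i=\psi_i=\sqrt{J/m}\,\xi_i$ on the sphere.

## 3 Theoretical results

All proofs are in the Appendix. The main statement is the following.

**Theorem 1 (optimal width).** *Assume (1). The least width of random features is*
$$\exp\big(d\,E(\kappa)+o(\beta)\big).$$
*The same holds for $\delta$-stable features whenever $\ln(1/\delta)=o(\beta)$. The lower bound also holds for every accurate map with nonnegative features.*

The first lemma evaluates the exponent. Let $\rho_-=\max\{0,1-1/(4\kappa)\}$, which minimizes $S$ on $[0,1)$. Let $\rho_+\in(0,1)$ solve $\rho_+/(1-\rho_+^2)=2\kappa$.

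**Lemma 1 (the exponent).** *There is a least positive $\rho_*\in[\rho_-,\rho_+]$ with $V(\rho_*)\le S(\rho_*)$, and the following hold.*

1. *$E(\kappa)=S(\rho_*)$. Either $\rho_*=\rho_-$ or $V(\rho_*)=E(\kappa)$.*
2. *$\min\{1/8,\kappa/4\}\le\rho_*\le2\kappa$.*
3. *The maximizer $t_*$ in $V(\rho_*)$ satisfies $t_*\le\rho_*$ and $(1+t_*)^2\ge\rho_*/(2\kappa)$.*
4. *$E(\kappa)=(8-4\sqrt2)\kappa+O(\kappa^2)$ as $\kappa\to0$, and $E(\kappa)=\frac12\ln(4e\kappa)$ for $\kappa\ge1/2$.*

The upper bound rests on three estimates for a single feature.

**Lemma 2 (bias, size and variance).** *Assume (1), and put $h_{j,z}(x)=K_{j,z}(x,x)$. For all unit vectors $x,y$,*
$$(1-\varepsilon/9)\,k(x,y)\le\sum_j\mathbb E_zK_{j,z}(x,y)\le k(x,y). \tag{4}$$
*There is $N=e^{dE(\kappa)+o(\beta)}$ such that, for all $j,z,x,y$,*
$$h_{j,z}(x)h_{j,z}(y)\le N^2k(x,y)^2,\qquad \mathbb E_z\big[h_{j,z}(x)h_{j,z}(y)\big]\le Nk(x,y)^2. \tag{5}$$

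**Theorem 2 (uniform convergence of SCARF).** *Assume (1), and take $m=\lceil d^4N\rceil$. With probability $1-o(1)$,*
$$\sup_{x,y\in\mathbb S^{n-1}}\left|\frac{F(x,y)}{k(x,y)}-1\right|\le\frac\varepsilon3,$$
*and the map is accurate. This remains true after the random perturbation of Section 2.2, for any $\delta\le1$.*

Multiplying each feature by a function of its token's norm gives the same relative guarantee for the Gaussian kernel on the ball.

For the lower bound, call Borel functions $p_1,\dots,p_M\ge0$ on $\mathbb S^{d-1}$ a *$\Gamma$-quantizer* if, for all $x,y$,
$$\sum_ip_i(x)=1,\qquad\sum_ip_i(x)p_i(y)\le\Gamma^2k(x,y)^2. \tag{6}$$
Each point draws a label independently, and distant points must rarely draw the same label.

**Lemma 3 (attention yields a quantizer).** *Random features of width $m$ yield a $44$-quantizer with $2m$ labels. A $\delta$-stable map yields a $(44/\delta)$-quantizer with $m$ labels. An accurate nonnegative map yields an $11$-quantizer with $m$ labels.*

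**Theorem 3 (size of quantizers).** *Assume (1) and $\Gamma\ge1$. Every $\Gamma$-quantizer has at least $\Gamma^{-2}e^{dE(\kappa)-o(\beta)}$ labels.*

Finally, the classical trace argument for approximate identity matrices (see Alon, 2009) limits the possible gain outside our classes.

**Proposition 1 (unrestricted features).** *Assume (1). Every accurate map has width at least $e^{dE_0(\kappa)-o(\beta)}$, where*
$$E_0(\kappa)=2\kappa(1-\rho_+)-\tfrac12\ln(1-\rho_+^2).$$
*Here $E_0(\kappa)=2\kappa+O(\kappa^2)$ as $\kappa\to0$, and $E(\kappa)-E_0(\kappa)\le\frac12\ln2$ for all $\kappa$.*

## 4 Conclusion

In the range (1), formula (3) gives the exact exponent of the width of uniformly accurate attention, for both random and stable features. When $R^2\ge d/2$, it is determined by the largest contribution of one feature. When $R^2=o(d)$, it is determined by a balance between that contribution and the total variance.

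The result has three limits. We do not close the gap between $E_0$ and $E$ for signed maps that are neither i.i.d. nor stable. We bound the width, and not the time needed to evaluate a feature. The lower bounds concern maps fixed before the sequence is seen, so they do not apply to sequence-dependent preprocessing.

## References

- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 2009.
- A. Baernstein II and B. A. Taylor. Spherical rearrangements, subharmonic functions, and ∗-functions in $n$-space. *Duke Math. J.* 43, 1976.
- A. Becker, L. Ducas, N. Gama and T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. *SODA*, 2016.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- M. Charikar and P. Siminelakis. Multi-resolution hashing for fast pairwise summations. *FOCS*, 2019.
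- J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
- K. Choromanski et al. Rethinking attention with Performers. *ICLR*, 2021.
- K. Choromanski et al. Hybrid random features. *ICLR*, 2022.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
- A. Katharopoulos, A. Vyas, N. Pappas and F. Fleuret. Transformers are RNNs: fast autoregressive Transformers with linear attention. *ICML*, 2020.
- E. Liberty, A. Andoni and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
- V. Likhosherstov et al. Chefs' random tables: non-trigonometric random features. arXiv:2205.15317, 2022.
- V. Likhosherstov et al. FAVOR#: sharp attention kernel approximations via new classes of positive random features. arXiv:2302.00787, 2023.
- V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427, 2026.
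- H. Otsuka, D. Chijiwa, D. Fujiki, S. Takeuchi and M. Motomura. Can we linearize Transformers without training? An analysis of random feature approximation for attention maps. arXiv:2612.18631, 2026.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- I. Reid, K. Choromanski, V. Likhosherstov and A. Weller. Simplex random features. arXiv:2301.13856, 2023.
- Y. Sui, J. Zhang and Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.

# APPENDIX

## A Theoretical results

### A.1 Facts about the sphere

Let $\sigma$ be the uniform probability measure. One coordinate of a uniform point on $\mathbb S^{n-1}$ has density
$$q_n(a)=\Theta(\sqrt n)\,(1-a^2)^{(n-3)/2}.$$
Its tail satisfies
$$\Omega(n^{-1/2})(1-a^2)^{(n-1)/2}\le\sigma\{x_1\ge a\}\le(1-a^2)^{(n-1)/2},\qquad 0\le a\le1. \tag{7}$$

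We use the following case of the inequality of Baernstein & Taylor (1976).

**Rearrangement.** *If $A$ is measurable and $C$ is a cap of the same measure, then for every $t$,*
$$\sigma^{\otimes2}\{(x,y)\in A^2:x\cdot y\le t\}\ \ge\ \sigma^{\otimes2}\{(x,y)\in C^2:x\cdot y\le t\}. \tag{8}$$

This is their inequality for the increasing kernel $\mathbf 1\{x\cdot y>t\}$, after taking complements.

### A.2 Proof of Lemma 1

The derivative in $t$ of the expression defining $V$ is
$$-2\kappa+\frac{\rho}{(1+t)(1+t-2\rho)}.$$
It decreases from $+\infty$. If $0<\rho\le\rho_+$, it is nonpositive at $t=\rho$. For such $\rho$, the unique maximizer therefore satisfies
$$t\le\rho,\qquad(1+t)(1+t-2\rho)=\rho/(2\kappa). \tag{9}$$
By the envelope theorem,
$$V'(\rho)=\frac1{1-\rho}-\frac1{1+t-2\rho}\le0\qquad\text{on }(0,\rho_+].$$

At $\rho_+$ the maximizer is $t=\rho_+$, so
$$V(\rho_+)=S(\rho_+)-\tfrac12\ln(1+\rho_+)<S(\rho_+). \tag{10}$$
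Also $\rho_-<\rho_+\le2\kappa$, where the first inequality follows from $4\kappa(1-\rho_+)=2\rho_+/(1+\rho_+)<1$.

For $\rho\le1/8$, choosing $t=-1/2$ gives
$$V(\rho)-S(\rho)\ge\kappa+\tfrac12\ln(1-4\rho)\ge\kappa-4\rho.$$
By continuity, $\rho_*$ exists and satisfies part 2. Part 3 follows from (9).

The function $S$ increases on $[\rho_-,1)$. If $\rho_*=\rho_-$, then $\rho_*$ minimizes $S$ and hence also $\max\{S,V\}$. Otherwise $V(\rho_*)=S(\rho_*)$. In that case $V$ is at least this value to the left of $\rho_*$, and $S$ is at least this value to the right. This proves part 1.

For small $\kappa$ we have $\rho_-=0$ and $\rho_*=2a\kappa$ with $a\in[1/8,1]$. By (9), $1+t_*=\sqrt a+O(\kappa)$. Therefore
$$S(\rho_*)=(2+a)\kappa+O(\kappa^2),\qquad V(\rho_*)=(4+2a-4\sqrt a)\kappa+O(\kappa^2).$$
Equating these gives $\sqrt a=2-\sqrt2+O(\kappa)$, which proves the first formula of part 4.

For $\kappa\ge1/2$, take $\rho=\rho_-\ge1/2$. Every admissible $t$ is then positive. With $b=4\kappa(1+t-2\rho)$,
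$$V(\rho_-)-S(\rho_-)=\tfrac12\max_t\{1-b+\ln b-\ln(1+t)\}\le0.$$
Thus $\rho_*=\rho_-$ and $E(\kappa)=S(\rho_-)=\frac12\ln(4e\kappa)$. ∎

Under (1), the lemma shows that $1-\rho_*$ and $1-t_*^2$ are bounded away from zero, and that $E:=E(\kappa)=O(1)$. We use these facts below.

### A.3 Proof of Lemma 2

**Step 1: integrating out the length.** Put $H(a)=e^{-2\beta}\,\mathbb E_re^{2Rra}$. For uniform $u$, the FAVOR+ identity gives
$$\mathbb E_uH\Big(u\cdot\frac{x+y}2\Big)=e^{-2\beta+\beta\|x+y\|^2/2}=k(x,y). \tag{11}$$
By definition,
$$K_{j,z}(x,y)=\chi_j(z\cdot x)\chi_j(z\cdot y)\,\mathbb E_{u\mid z}\Big[w_j(u\cdot x)\,w_j(u\cdot y)\,H\Big(u\cdot\frac{x+y}2\Big)\Big].$$

Let $\mathbb E_a$ refer to the density proportional to $r^{n-1}e^{-r^2/2+2Rar}$ on $r>0$. Then $(\ln H)'(a)=2R\,\mathbb E_ar$. Integration by parts gives
$$\mathbb E_ar=2Ra+(n-1)\mathbb E_ar^{-1},\qquad\mathbb E_ar^2=n+2Ra\,\mathbb E_ar.$$
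Hence $2Ra\le\mathbb E_ar\le\sqrt n+2R$ for $a\in[-1,1]$. This has three consequences.

- **(H1)** Both $H(a)$ and $H(a)e^{-2\beta a^2}$ are increasing.
- **(H2)** On an interval of length $O(\Delta)$, $H$ changes by a factor $e^{O(R)}$.
- **(H3)** $H(\sqrt{\rho_*})\lesssim(1-\rho_*)^{-d/2}$.

For (H3), combine $\mathbb E_uH(u\cdot x)=1$ with (H1) and (7).

**Step 2: bias.** The curve $a\mapsto(w_j(a))_j$ consists of unit vectors and has speed $\pi/(2\Delta)$. Thus
$$0\le1-\sum_jw_j(a)w_j(b)\le\frac{\pi^2(a-b)^2}{8\Delta^2}.$$
Since $x-y\perp x+y$,
$$\mathbb E\big[(u\cdot(x-y))^2\,\big|\,u\cdot(x+y)\big]\le\frac4{n-1}.$$
The windows therefore remove at most a fraction $10/\tau^2$ of (11).

Now consider the cutoffs at a high level. Conditionally on $u$,
$$z\cdot x=\gamma_j\,u\cdot x+\sqrt{(1-\gamma_j^2)(1-(u\cdot x)^2)}\;\zeta, \tag{12}$$
where $\zeta$ has density $q_{n-1}$ and second moment $1/(n-1)$. If $w_j(u\cdot x)\ne0$, the first term is within $\Delta$ of $c$. Chebyshev's inequality then gives
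$$\mathbb P\big[\chi_j(z\cdot x)<1\,\big|\,u\big]\le2/\tau^2.$$
The same holds for $y$. All integrands are nonnegative, so the total relative loss is between $0$ and $14/\tau^2$. This proves (4).

**Step 3: low levels.** Here $u=z$ and $h_{j,z}(x)=w_j(z\cdot x)^2H(z\cdot x)$. Suppose $h_{j,z}(x)h_{j,z}(y)\ne0$, and put $a=z\cdot(x+y)/2$. Then
$$a\le\sqrt{\rho_*}+5\Delta,\qquad a^2\le\frac{1+x\cdot y}2.$$
The second inequality gives $k(x,y)\ge e^{-2\beta(1-a^2)}$. By (H2),
$$\sqrt{h_{j,z}(x)h_{j,z}(y)}\lesssim K_{j,z}(x,y)\le H(a).$$
By (H1)–(H3),
$$\frac{H(a)}{k(x,y)}\le H(a)e^{2\beta(1-a^2)}\lesssim H(\sqrt{\rho_*})\,e^{2\beta(1-\rho_*)}\lesssim e^{dS(\rho_*)}=e^{dE}.$$
This is the first bound in (5). The last two displays also give
$$h_{j,z}(x)h_{j,z}(y)\lesssim e^{dE}\,k(x,y)\,K_{j,z}(x,y).$$
Averaging over $z$ and using (4) proves the second bound.

**Step 4: high levels.** Fix $x$. By symmetry, $\mathbb E_{u\mid z}H(u\cdot x)=G(z\cdot x)$ for a continuous function $G$. We first bound $G$.

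Reweight the joint law of $(u,z)$ by $H(u\cdot x)$. Under the new law, $z\cdot x$ has density $Gq_n$, and $u$ is the direction of a vector $\omega\sim\mathcal N(2Rx,I_n)$. Formula (12) still holds, so
$$G(a)q_n(a)\le\frac{O(\sqrt n)}{\sqrt{1-\gamma_j^2}}\;\mathbb E\frac{\|\omega\|}{\|\omega_\perp\|}.$$
Here $\omega_\perp$ is the component orthogonal to $x$. The expectation is at most
$$1+\mathbb E|\omega\cdot x|\;\mathbb E\|\omega_\perp\|^{-1}=O(1).$$
Also $1-\gamma_j\ge\Delta/2$. Hence $G(a)\le d^{O(1)}/q_n(a)$.

The cutoff $\chi_j$ is supported on $[\sqrt{\rho_*},\sqrt{\rho_*}+6\Delta]$. On this interval $d(a^2-\rho_*)=O(R)$, because $\rho_*\le2\kappa$. Therefore
$$h_{j,z}(x)\lesssim(1-\rho_*)^{-d/2}\,\mathbf 1\{z\cdot x\ge\sqrt{\rho_*}\}. \tag{13}$$

Put $t=x\cdot y$. If the indicators for $x$ and $y$ are both nonzero, then
$$z\cdot\frac{x+y}{\|x+y\|}\ge\sqrt{\frac{2\rho_*}{1+t}}. \tag{14}$$
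This forces $t\ge2\rho_*-1$, so (13) gives
$$\sqrt{h_{j,z}(x)h_{j,z}(y)}\lesssim e^{dS(\rho_*)}k(x,y).$$
Bounding the probability of (14) by (7) gives, for $t\ge2\rho_*-1$,
$$\frac{\mathbb E_z[h_{j,z}(x)h_{j,z}(y)]}{k(x,y)^2}\lesssim\frac{e^{2\beta(1-t)}}{(1-\rho_*)^{d}}\Big(1-\frac{2\rho_*}{1+t}\Big)^{d/2}\le e^{dV(\rho_*)}\le e^{dE}.$$
For smaller $t$ the left side is zero. ∎

### A.4 Proof of Theorem 2

We treat the perturbed map and allow $\delta=0$. Fix $x,y$, let $s$ be an independent sign, and put
$$Z=(1+\delta s)\,J\,\xi(x)\xi(y)/k(x,y).$$
By (4), $|\mathbb EZ-1|\le\varepsilon/9$. For integers $p\ge2$, Cauchy–Schwarz and the Gaussian moment formula give
$$\mathbb E\big[|\xi(x)\xi(y)|^p\,\big|\,j,z\big]\le2^pp!\,\big(h_{j,z}(x)h_{j,z}(y)\big)^{p/2}.$$
By (5), $\mathbb E|Z|^p\le p!\,(4J)^pN^{p-1}$. The ratio $F(x,y)/k(x,y)$ is an average of $m$ independent copies of $Z$. Bernstein's inequality in moment form (Boucheron et al., 2013, Theorem 2.10) yields
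$$\mathbb P\left[\left|\frac{F(x,y)}{k(x,y)}-1\right|>\frac{2\varepsilon}9\right]\le2e^{-\Omega(m/(J^2N))}=e^{-\Omega(d^3)}. \tag{15}$$

We now pass to all pairs. Both the supremum and the Lipschitz constant of $x\mapsto f_x(u,r)$ are at most $(O(\Delta^{-1})+Rr)e^{Rr}$. This quantity has $L^2$ norm $e^{O(d)}$. So, uniformly in $j$ and $z$,
$$\|\xi(x)\|_{L^2}\le e^{O(d)},\qquad\|\xi(x)-\xi(x')\|_{L^2}\le e^{O(d)}\|x-x'\|.$$
Dudley's entropy bound gives a continuous version of $\xi$ with $\mathbb E\sup|\xi|\le e^{O(d)}$ and
$$\mathbb E\sup_{\|x-x'\|\le\eta}|\xi(x)-\xi(x')|\le e^{O(d)}\int_0^\eta\sqrt{n\ln(3/b)}\,db\le e^{O(d)}\sqrt\eta.$$

Apply Markov's inequality and a union bound over the $m=e^{O(d)}$ features. The function $1/k$ has supremum and Lipschitz constant $e^{O(d)}$. Hence, with probability $1-o(1)$, moving each argument by at most $\eta$ changes $F/k$ by at most $e^{O(d)}\sqrt\eta$.

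Choose $\eta=e^{-Cd}$ with $C$ large enough that this change is at most $\varepsilon/9$. An $\eta$-net of the sphere has $e^{O(d^2)}$ points. A union bound in (15) over pairs of net points proves the uniform estimate.

Finally, relative errors of at most $\varepsilon/3$ in positive weights change an average of values in $[-1,1]$ by at most $2(\varepsilon/3)/(1-\varepsilon/3)\le\varepsilon$. ∎

### A.5 Proof of Lemma 3

Restrict all features to the sphere. In each case we find a list of features for which $D(x)=\sum_i|F_i(x,x)|$ is positive and
$$\sum_iF_i(x,y)^2\le\Gamma^2k(x,y)^2D(x)^2\qquad\text{for all }x,y. \tag{16}$$

This suffices. Put $p_i(x)=|F_i(x,x)|/D(x)$. Each $F_i$ has rank one, so
$$F_i(x,x)F_i(y,y)=F_i(x,y)F_i(y,x).$$
Cauchy–Schwarz and (16) then give (6).

**Nonnegative features.** Here $\sum_iF_i(x,y)^2\le F(x,y)^2$. Thus (2) gives (16) with $\Gamma=11$.

**Stable features.** Fix $x,y$, and put $a_i=F_i(x,y)$ and $Y=\sum_is_ia_i$. Since $\mathbb EY^4\le3\|a\|_2^4$, the Paley–Zygmund inequality gives
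$$\mathbb P\big[|Y|\ge\|a\|_2/2\big]\ge3/16.$$
By symmetry of $Y$, we have $|F(x,y)+\delta Y|\ge\delta\|a\|_2/2$ with probability at least $3/32>0.01$.

Some choice of signs therefore satisfies this inequality and also succeeds on the input used for (2). Its perturbed diagonal value is nonzero and has magnitude at most $2D(x)$. Hence $D(x)>0$, and (16) holds with $\Gamma=44/\delta$.

**Random features.** Draw $2m$ i.i.d. features and select a uniform $m$-element subset. The selected map has the original distribution. By averaging, we can fix the $2m$ features so that at least $99\%$ of these subsets are accurate. In particular, $D(x)>0$ everywhere.

Fix $x,y$. Put $a_i=F_i(x,y)$, let $\bar a$ be their mean, and let $X$ be their sum over the random subset. With $Q=\sum_i(a_i-\bar a)^2$,
$$\operatorname{Var}X=\frac{m}{2(2m-1)}Q\ge\frac Q4,\qquad\mathbb EX^2\ge\frac Q4+m^2\bar a^2\ge\frac{\|a\|_2^2}4.$$

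The expectation of a convex function of a sample sum is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4). Thus
$$\mathbb E(X-\mathbb EX)^4\le\tfrac12\sum_i(a_i-\bar a)^4+\tfrac34Q^2\le20(\operatorname{Var}X)^2.$$
The inequalities of Minkowski and Cauchy–Schwarz now give
$$\mathbb EX^4\le(1+\sqrt{20})^2(\mathbb EX^2)^2\le30(\mathbb EX^2)^2.$$
By Paley–Zygmund, $|X|\ge\|a\|_2/4$ with probability at least $9/480>0.01$. Some accurate subset has this property. Applying (2) to it gives (16) with $\Gamma=44$. ∎

### A.6 Proof of Theorem 3

Let $p_1,\dots,p_M$ be a $\Gamma$-quantizer. We may assume $M\le e^{dE}$.

**Step 1: level sets.** Put $P=\lceil\log_2(2M)\rceil=O(d)$. Pointwise,
$$p_i\le2^{-P}+\sum_{l=1}^P2^{1-l}\,\mathbf 1\{p_i>2^{-l}\}.$$
Sum over $i$ and integrate. For some $\theta=2^{-l}$, the sets $A_i=\{p_i>\theta\}$ and their measures $\alpha_i$ satisfy
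$$\sum_i\theta\alpha_i\ge\frac1{4P}. \tag{17}$$
Discard the indices with $\alpha_i=0$. Let $C_i=\{x_1\ge b_i\}$ be the cap of measure $\alpha_i$, and put $\rho_i=\max\{b_i,0\}^2$.

**Step 2: a single label.** For every $t>2\rho_i-1$, the cap $C_i$ contains a positive-measure set of pairs with $x\cdot y\le t$. By (8), so does $A_i$. Applying (6) to such a pair and letting $t\downarrow2\rho_i-1$ gives
$$\theta\le\Gamma e^{-2\beta(1-\rho_i)}. \tag{18}$$
Together with (7), this yields
$$\theta\alpha_i\le\Gamma e^{-(d-1)S(\rho_i)}. \tag{19}$$

If $\rho_*=\rho_-$, then $S(\rho_i)\ge E$ for every $i$, and (17) and (19) finish the proof. By Lemma 1, we may now assume $V(\rho_*)=E$.

Put $\alpha_*=\sigma\{x_1\ge\sqrt{\rho_*}\}$. Call $i$ *small* if $\alpha_i\le3\alpha_*$, and *large* otherwise. Every small index satisfies
$$\theta\alpha_i\le3\Gamma e^{-(d-1)E}. \tag{20}$$
If $\rho_i\ge\rho_*$, this follows from (19), since $S$ increases beyond $\rho_*$. If $\rho_i<\rho_*$, it follows from (18) and $\alpha_i\le3(1-\rho_*)^{(d-1)/2}$.

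**Step 3: all large labels together.** Put
$$\lambda=\frac{\rho_*-t_*}{1-\rho_*}\in[0,1).$$
Write $x=(x_1,\sqrt{1-x_1^2}\,x')$ with $x'\in\mathbb S^{d-2}$, and similarly for $y$. If $|x_1|,|y_1|\le\sqrt{\rho_*}$ and $x'\cdot y'\le-\lambda$, then
$$x\cdot y\le\rho_*-\lambda(1-\rho_*)=t_*.$$

For large $i$, the part of $C_i$ with $|x_1|\le\sqrt{\rho_*}$ has measure at least $\alpha_i-2\alpha_*\ge\alpha_i/3$. The directions $x',y'$ are independent of $x_1,y_1$. Hence (7) and (8) give
$$\sigma^{\otimes2}\{(x,y)\in A_i^2:x\cdot y\le t_*\}\gtrsim\alpha_i^2(1-\lambda^2)^{d/2}. \tag{21}$$

Define
$$U(t)=-2\kappa(1-t)+\tfrac12\ln(1-t^2).$$
This function increases on $(-1,\rho_+]$. Since $t_*\le\rho_+$ and $U(t_*)=O(1)$,
$$\iint_{x\cdot y\le t_*}k^2\,d\sigma\,d\sigma\le O(\sqrt d)\int_{-1}^{t_*}e^{(d-3)U(t)}\,dt\lesssim e^{dU(t_*)}. \tag{22}$$

The identity $1-\lambda^2=(1-t_*)(1+t_*-2\rho_*)/(1-\rho_*)^2$ shows that
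$$\tfrac12\ln(1-\lambda^2)-U(t_*)=V(\rho_*)=E.$$
Integrate the second condition in (6) over $\{x\cdot y\le t_*\}$. Using $p_i\ge\theta\mathbf 1_{A_i}$, (21) and (22), we obtain
$$\sum_{i\text{ large}}(\theta\alpha_i)^2\lesssim\Gamma^2e^{-dE}. \tag{23}$$

**Step 4: conclusion.** In (17), bound the small indices by (20). Bound the large indices by Cauchy–Schwarz and (23). Since $Me^{-dE}\le1$,
$$1\lesssim\Gamma Me^{-dE}+\Gamma\sqrt{Me^{-dE}}\le2\Gamma\sqrt{Me^{-dE}}.$$
Thus $M\gtrsim\Gamma^{-2}e^{dE}$. ∎

### A.7 Proof of Theorem 1

Lemma 3 and Theorem 3 give all three lower bounds. Theorem 2 gives the upper bound for random features.

The perturbed SCARF map is accurate with probability $1-o(1)$ jointly over the features and the signs. By averaging, some fixed realization of the features is accurate for at least $99\%$ of the signs. That realization is $\delta$-stable. ∎

### A.8 Proof of Proposition 1

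Choose $T$ independent uniform points $x_1,\dots,x_T$ on the sphere. The matrix $B_{ab}=F(x_a,x_b)/F(x_a,x_a)$ has unit diagonal and rank at most $m$. Hence
$$T^2=(\operatorname{tr}B)^2\le m\|B\|_F^2.$$
Take expectations, apply (2), and let $T\to\infty$. This gives $m\ge1/(121\,\mathbb Ek^2)$.

The function $U$ is maximized at $\rho_+$. The computation in (22) therefore gives $\mathbb Ek^2\lesssim e^{dU(\rho_+)}=e^{-dE_0}$, which proves the lower bound.

The expansion of $E_0$ follows from $\rho_+\le2\kappa$. Finally, $E_0=V(\rho_+)$, so (10) gives
$$E\le S(\rho_+)=E_0+\tfrac12\ln(1+\rho_+)\le E_0+\tfrac12\ln2.$$
∎
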